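# Unbounded convex sets with affinely equivalent compact slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyperplane through the interior of a closed convex set $F\subset\mathbb R^n$ determines a slice and two truncations of $F$. This paper deals with unbounded closed convex sets that have nonempty interior and contain no lines. For $n\ge3$, the compact slices of such a set are shown to be pairwise affinely equivalent if and only if it is a solid hyperboloid or is affinely homogeneous in the sense of Vinberg. For $n\ge2$, its compact truncations are pairwise affinely equivalent if and only if it is affinely homogeneous. Both results rest on a converse of Archimedes' quadrature of the parabola: the ratio base $\times$ height $/$ volume is the same for all compact truncations if and only if the set is a closed real Siegel domain. The ratio then equals $(n+k)/2$, where $k$ is the dimension of the recession cone. No smoothness or strict convexity is assumed.

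*Key words:* closed convex sets, slices, truncations, homogeneous convex domains, Siegel domains, Motzkin decomposition

## 1 Introduction

Let $F\subset\mathbb R^n$ be a closed convex set and let $H$ be a hyperplane that meets its interior. The set $F\cap H$ is a *slice* of $F$, and the intersections of $F$ with the two closed halfspaces bounded by $H$ are *truncations* of $F$. Hyperplanes that miss the interior are excluded throughout. Goberna, Iusem, Martínez-Legaz and Todorov [8] determined which slices and truncations are compact. They used them to recognize the *Motzkin decomposable* sets, that is, the sums of a compact convex set and a closed convex cone. We ask what the compact slices and truncations reveal about $F$ when they are known only up to affine maps.

For compact $F$ this leads to Banach's problem on isometric subspaces, which asks whether a symmetric convex body with linearly equivalent central sections is an ellipsoid. Gromov [9] and Ivanov, Mamaev and Nordskova [10], among others, settled many cases, and a proof of the general case appears in the recent preprint of Lu and Yang [14]. If all the slices of a convex body are affinely equivalent and $n\ge3$, a theorem of Montejano [15] already shows that it is an ellipsoid. The related results that allow unbounded sets impose a condition on the sections, such as being quadrics [19], being centrally symmetric [18] or having collinear centroids [5]. Under their respective hypotheses they lead to quadrics and cylinders.

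Unbounded sets provide many more examples of equivalent slices. We call $F$ *homogeneous* if its group $\operatorname{Aut}F$ of affine automorphisms is transitive on $\operatorname{int}F$. A homogeneous set without lines has only one compact slice up to affine maps (Lemma 1). These sets were described by Vinberg [20], and in high dimensions they form continua of inequivalent types. They belong to the following larger class. Let $\mathbb R^n=X\times U$, where $X\neq\{0\}$, and let $V\subset X$ be a pointed closed convex cone with nonempty interior in $X$. Let $Q:U\times U\to X$ be a symmetric bilinear map such that $Q(u):=Q(u,u)\in V\setminus\{0\}$ for $u\ne0$. Put

$$\Sigma(V,Q):=\{(x,u):x-Q(u)\in V\}.$$

An image of $\Sigma(V,Q)$ under an affine bijection will be called a *Siegel set*; its interior is a real Siegel domain. Thus $\Sigma(V,Q)$ is the sum of the graph of $Q$ and a cone. The extreme cases are the cones ($U=\{0\}$) and the solid paraboloids ($\dim X=1$).

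The simplest affine invariant of a compact truncation with a given base is its *Archimedean ratio*: the area of the base times the height, divided by the volume. Archimedes showed that it is always $3/2$ for a parabola and $2$ for a paraboloid of revolution. Converses of these and related facts are known for smooth curves [2], [12] and smooth hypersurfaces [11]. We consider two questions about an unbounded closed convex set with nonempty interior and without lines:

i) When is the Archimedean ratio the same for all its compact truncations?

ii) When are all its compact slices, or all its compact truncations, affinely equivalent?

We answer both. For $n\geq2$, the ratio is constant exactly for the Siegel sets (Theorem 6), and the compact truncations are equivalent exactly for the homogeneous sets (Theorem 17). For $n\ge3$, the compact slices are equivalent exactly for the homogeneous sets and the *solid hyperboloids*, which are the affine copies of $\{(z,s):s\ge\sqrt{1+\|z\|^2}\}$ (Theorem 16). The maps between slices are not assumed to extend to $F$, or to depend continuously on the hyperplane.

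Section 2 collects the properties of Siegel sets and homogeneous sets that we need. Section 3 answers the first question by means of the Laplace transform. Section 4 shows that equivalent slices must be copies of a slice of a Siegel set. The idea of differentiating a family of equivalences to obtain polynomial vector fields tangent to a section comes from [10], and our use of Sard's theorem is in the spirit of [4]. Section 5 computes the possible first order variations of a slice of a Siegel set, and so reduces the second question to the first.

We write $\operatorname{int}$, $\operatorname{bd}$, $\operatorname{cl}$, $\operatorname{span}$ and $\operatorname{vol}$ for interior, boundary, closure, linear span and volume in the appropriate dimension. The recession cone of $F$ is $0^+F$, and the dual of a cone $D$ is $D^\circ:=\{a:\langle a,d\rangle\ge0\ \forall d\in D\}$. A *normal* of $F$ at $x$ is a vector $\nu$ such that $x$ minimizes $\langle\nu,\cdot\rangle$ on $F$, and $L_x$ is the subspace orthogonal to all normals at $x$. "Smooth" means $C^\infty$.

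Two standard facts will be used repeatedly. The normals of a slice, relative to its hyperplane, are the restrictions of the normals of $F$. If an affine vector field is orthogonal to all normals of a closed convex set at every boundary point, then its flow preserves the set (Nagumo's theorem).

## 2 Siegel sets and homogeneous sets

Except in Corollary 18, $F\subset\mathbb R^n$, $n\ge2$, is an **unbounded closed convex set with nonempty interior and without lines**. We put $D:=0^+F$ and $\Omega:=\operatorname{int}D^\circ$. For $a\in\Omega$, let $m(a):=\min_{x\in F}\langle a,x\rangle$, so that

$$F=\{x:\langle a,x\rangle\ge m(a)\ \forall a\in\Omega\}.$$

By [8, Theorem 12], the compact truncations and the compact slices of $F$ are exactly the sets

$$C(a,t):=\{x\in F:\langle a,x\rangle\le m(a)+t\},\qquad S(a,t):=\{x\in F:\langle a,x\rangle=m(a)+t\},$$

with $a\in\Omega$ and $t>0$. The function

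$$\Lambda(a):=\log\int_Fe^{-\langle a,x\rangle}\,dx$$

is finite exactly on $\Omega$. Let $P_a$ be the probability measure on $F$ with density $e^{-\langle a,x\rangle-\Lambda(a)}$. By the theory of regular exponential families [1, Chapters 7–9], $\Lambda$ is real analytic and $\nabla^2\Lambda(a)$ is the positive definite covariance matrix of $P_a$. Moreover, the map sending $a$ to the mean of $P_a$ is a bijection from $\Omega$ onto $\operatorname{int}F$.

An element of $\operatorname{Aut}F$ with linear part $A$ acts on $\Omega$ by $a\mapsto A^{-T}a$.

**Lemma 1** *$F$ is homogeneous if and only if $\operatorname{Aut}F$ is transitive on $\Omega$. In that case all compact truncations of $F$ are affinely equivalent, and so are all compact slices.*

**Proof:** An automorphism carries $P_a$ to $P_{A^{-T}a}$, so the bijection $\Omega\to\operatorname{int}F$ is equivariant. It also carries $C(a,1)$ and $S(a,1)$ to $C(A^{-T}a,1)$ and $S(A^{-T}a,1)$. Finally, $C(a,t)=C(a/t,1)$ and $S(a,t)=S(a/t,1)$. □

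For $F=\Sigma(V,Q)$ we write $k:=\dim X$ and $r:=\dim U$. Then $D=V\times\{0\}$ and $\Omega=\operatorname{int}V^\circ\times U$. The group $\operatorname{Aut}F$ contains the shears and dilations

$$\sigma_b(x,u):=(x+2Q(u,b)+Q(b),\,u+b),\qquad\delta_s(x,u):=(s^2x,su),$$

for $b\in U$ and $s\neq0$. The diffeomorphism $(x,u)\mapsto(x-Q(u),u)$ maps $F$ onto $V\times U$. Hence the normals at $(x,u)$, viewed as linear forms, are

$$(\dot x,\dot u)\longmapsto\langle\eta,\dot x-2Q(u,\dot u)\rangle,\qquad\eta\in V^\circ,\quad\langle\eta,x-Q(u)\rangle=0.\tag{1}$$

**Proposition 2** *Every compact truncation of a Siegel set has Archimedean ratio $(n+\dim D)/2$.*

**Proof:** For any $F$, the Archimedean ratio of $C(a,t)$ is

$$t\,\frac{d}{dt}\log\operatorname{vol}C(a,t).\tag{2}$$

Let $F=\Sigma(V,Q)$ and $a=(y,w)\in\Omega$, and let $b$ minimize $\langle y,Q(u)\rangle+\langle w,u\rangle$. Then $\langle a,\sigma_b(x,u)\rangle=m(a)+\langle y,x\rangle$, so that $C(a,t)=\sigma_b\delta_{\sqrt t}\,C((y,0),1)$. The determinant of $\sigma_b\delta_{\sqrt t}$ is $t^{k+r/2}$, and $k+r/2=(n+k)/2$. □

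**Example 3** Consider the pairs $(Y,u)$, where $Y$ is a symmetric matrix and $Y-uu^T$ is positive semidefinite. They form a Siegel set, which is homogeneous under the shears and the maps $(Y,u)\mapsto(AYA^T,Au)$.

The Siegel set $\{(x_1,x_2,u):x_1\ge u^2,\ x_2\ge u^2\}$ is not homogeneous. Its slice by $y_1x_1+y_2x_2=1$, with $y_1,y_2>0$, has two corners. The chord joining them divides the area in the ratio $y_1:y_2$, so these slices are not all equivalent.

## 3 Characterizing Siegel sets via truncations

We say that $a\in\Omega$ is a *power direction* if $\operatorname{vol}C(a,t)=c\,t^{p}$ for all $t>0$, where $c$ and $p$ may depend on $a$.

**Lemma 4** *Suppose that the power directions contain a set of positive Lebesgue measure. Then $m$ is analytic, and there are $p>0$ and an analytic function $\gamma$ on $\Omega$ such that*

$$\Lambda(\lambda a)=\gamma(a)-p\log\lambda-\lambda m(a)\qquad(a\in\Omega,\ \lambda>0).\tag{3}$$

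**Proof:** Given $a,b\in\Omega$, we have $\kappa a-b\in\Omega$ for large $\kappa$. Thus $\langle\kappa a-b,\cdot\rangle$ is bounded below on $F$, and $C(a,t)\subset C(b,\kappa t+\kappa_1)$ for some $\kappa_1$. Letting $t\to\infty$ and exchanging $a$ and $b$, we see that all power directions have the same exponent $p>0$. For such a direction,

$$e^{\Lambda(\lambda a)}=c\,\Gamma(p+1)\,\lambda^{-p}e^{-\lambda m(a)}.$$

Taking logarithms and differentiating twice at $\lambda=1$ gives

$$\langle a,\nabla^2\Lambda(a)a\rangle=p.\tag{4}$$

By analyticity, (4) holds on all of $\Omega$. Therefore $\frac{d^2}{d\lambda^2}\Lambda(\lambda a)=p/\lambda^2$ for every $a\in\Omega$. Integrating twice and using $\Lambda(\lambda a)/\lambda\to-m(a)$ as $\lambda\to\infty$, we obtain (3). The cases $\lambda=1,2$ of (3) show that $m$ and $\gamma$ are analytic. □

**Lemma 5** *Assume (3), fix $a\in\Omega$, and put $G:=\nabla^2\gamma(a)$ and $M:=-\nabla^2m(a)$. Then $M$ has rank $n-\dim D$ and is positive definite on $D^\perp$. Moreover, $\gamma$ is invariant under translations by $D^\perp$.*

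**Proof:** Differentiating (3) twice in $a$ gives

$$\lambda^2\nabla^2\Lambda(\lambda a)=G+\lambda M\qquad(\lambda>0).\tag{5}$$

So $G$ and $M$ are positive semidefinite and $G+M$ is positive definite. In particular $\gamma$ is convex.

For a log-concave probability density $f$ on $\mathbb R^n$, the product of $(\sup f)^2$ and the determinant of the covariance matrix lies between two positive constants depending only on $n$ [13, Theorem 5.14]. The density of $P_{\lambda a}$ has maximum $\lambda^pe^{-\gamma(a)}$. Hence $\det(G+\lambda M)/\lambda^{2n-2p}$ is bounded above and away from zero on $(0,\infty)$. Simultaneous diagonalization shows that the polynomial $\det(G+\lambda M)$ has degree $\operatorname{rank}M$ and vanishes at $0$ to order $\dim\ker G$. Therefore

$$\operatorname{rank}M=\dim\ker G=2n-2p.$$

Since $M$ is positive definite on $\ker G$, it remains to prove the invariance of $\gamma$ and the equality $\ker G=D^\perp$.

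By (3), $\gamma(\lambda a)=\gamma(a)-p\log\lambda$. For $b\in\Omega$, the convex function $s\mapsto\gamma(a+sb)=\gamma(b+a/s)-p\log s$ tends to $-\infty$ as $s\to\infty$, so it is nonincreasing. By continuity, $\gamma(a+b)\le\gamma(a)$ for all $a\in\Omega$ and $b\in D^\circ$. Since $D^\circ$ contains the subspace $D^\perp$, the function $\gamma$ is invariant under $D^\perp$. Thus $D^\perp\subset\ker G$.

Conversely, let $Gw=0$ and $d\in D$. Let $\xi$ be a random vector with law $P_{\lambda a}$, and put $\zeta:=\lambda\langle w,\xi-\mathbb E\xi\rangle$. By (5), $\zeta$ has variance $\lambda\langle w,Mw\rangle$, so $\zeta\to0$ in probability as $\lambda\to0$. Translation by $d/\lambda$ maps $F$ into itself and multiplies the density by $e^{-\langle a,d\rangle}$. Hence, for every $\varepsilon>0$,

$$\Pr\big(|\zeta-\langle w,d\rangle|<\varepsilon\big)\ge e^{-\langle a,d\rangle}\Pr\big(|\zeta|<\varepsilon\big).$$

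Letting $\lambda\to0$ forces $\langle w,d\rangle=0$. □

**Theorem 6** *Let $F\subset\mathbb R^n$, $n\ge2$, be an unbounded closed convex set with nonempty interior and without lines. The following conditions are equivalent:*

*(i) All compact truncations of $F$ have the same Archimedean ratio.*

*(ii) The power directions of $F$ contain a set of positive measure.*

*(iii) $F$ is a Siegel set.*

*When they hold, the ratio is $(n+\dim0^+F)/2$.*

**Proof:** Proposition 2 gives (iii) $\Rightarrow$ (i) and the value of the ratio. Formula (2) gives (i) $\Rightarrow$ (ii).

(ii) $\Rightarrow$ (iii) We use Lemmas 4 and 5. Put $X:=\operatorname{span}D$, $U:=D^\perp$, $V:=D\subset X$, $k:=\dim X$ and $r:=\dim U$. If $r=0$, then $m(a)=\langle a,e\rangle$ for some point $e$, and $F=e+D$.

Let $r\ge1$. For $y\in\operatorname{int}V^\circ\subset X$, consider the closed proper convex function

$$f_y(u):=\inf\{\langle y,x\rangle:(x,u)\in F\}.$$

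The interior $O$ of its domain does not depend on $y$. Its conjugate $f_y^*(w)=-m(y,-w)$ is analytic on all of $U$ and has positive definite Hessian. By [17, Theorem 26.5], $\nabla f_y^*$ is a diffeomorphism from $U$ onto $O$, with inverse $\nabla f_y$. We may therefore use $(y,u)\in\operatorname{int}V^\circ\times O$ as coordinates on $\Omega$, where $u=\nabla_wm(y,w)$.

In these coordinates the minimizer of $\langle a,\cdot\rangle$ on $F$ has the form $\nabla m(a)=(q(y,u),u)$. This map has rank $r$, so $q$ does not depend on $y$. Thus $f_y(u)=\langle y,q(u)\rangle$ for all $y\in\operatorname{int}V^\circ$. It follows that the fibre of $F$ over each $u\in O$ is $q(u)+V$. Setting $\varphi(y):=\int_Ve^{-\langle y,x\rangle}dx$, we get

$$e^{\Lambda(\lambda y,\lambda w)}=\lambda^{-k}\varphi(y)\int_Oe^{-\lambda(f_y(u)+\langle w,u\rangle)}\,du.$$

The convex function $f_y+\langle w,\cdot\rangle$ has a nondegenerate minimum in $O$. Laplace's method as $\lambda\to\infty$, compared with (3), yields

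$$e^{\gamma(y,w)}=(2\pi)^{r/2}\varphi(y)\,\big(\det\nabla^2f_y^*(-w)\big)^{1/2}.$$

The left-hand side does not depend on $w$. By the Jörgens–Calabi–Pogorelov theorem [16], a smooth convex function on a whole Euclidean space whose Hessian determinant is a positive constant is a quadratic polynomial. This applies to $f_y^*$. Hence $O=U$, and every $f_y$ is a quadratic polynomial with positive definite leading part.

So $q$ is the sum of an affine map and a quadratic map $Q$ with $Q(u)\in V\setminus\{0\}$ for $u\ne0$. Subtracting the affine map from the coordinate $x$ turns $F$ into $\Sigma(V,Q)$. □

**Corollary 7** *A constant Archimedean ratio can only take the values $\frac{n+1}2,\frac{n+2}2,\dots,n$. The smallest value characterizes solid paraboloids, and the largest characterizes translated cones.* □

The left-hand side of (4) is the squared Newton decrement of the entropic barrier of Bubeck and Eldan [6] at the mean of $P_a$. The proof uses (ii) only through (4). Hence, among the sets considered here, this decrement is constant exactly for the Siegel sets.

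## 4 Families of affinely equivalent slices

In this section $n\ge3$ and **all compact slices of $F$ are affinely equivalent**.

Given a compact slice, choose affine coordinates $(z,s)\in\mathbb R^{n-1}\times\mathbb R$ in which it is $K\times\{0\}$. For an affine function $\theta(z)=\theta_0+\sum_i\theta_iz_i$, put

$$K_\theta:=\{z:(z,\theta(z))\in F\}.$$

Since the slice is compact and meets $\operatorname{int}F$, for small $\theta$ the set $K_\theta$ is a convex body, and it is a Lipschitz function of $\theta$ in the Hausdorff metric. By hypothesis it is an affine copy of $K$.

**Lemma 8** *For small $\theta$ there are affine bijections $T_\theta$, depending smoothly on $\theta$, such that $T_0=\mathrm{id}$ and $T_\theta K=K_\theta$.*

**Proof:** For a convex body $J\subset\mathbb R^{n-1}$ and $N\ge2$, let $\mu^N(J)$ be the linear form $f\mapsto\int_Jf$ on polynomials of degree at most $N$. The affine group acts linearly on such forms, and $\mu^N$ is equivariant.

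The centroid and covariance matrix of $TK$ determine $T$ up to a compact set, locally uniformly. Hence the stabilizer $G_N$ of $\mu^N(K)$ is compact, and its orbit $\mathcal M_N$ is an embedded submanifold. The compact Lie groups $G_N$ decrease and have intersection $\operatorname{Aut}K$, so $G_N=\operatorname{Aut}K$ for large $N$. The orbit map has smooth local sections. It therefore suffices to prove, for one such $N$, that the Lipschitz map $\theta\mapsto\mu^N(K_\theta)\in\mathcal M_N$ is smooth near $0$.

For fixed $z$, the function $\theta\mapsto\mathbf 1_F(z,\theta(z))$ is annihilated by $\partial_{\theta_i}-z_i\partial_{\theta_0}$ in the sense of distributions. Consequently, almost everywhere,

$$\partial_{\theta_i}\int_{K_\theta}f=\partial_{\theta_0}\int_{K_\theta}z_if\qquad(1\le i\le n-1,\ \deg f<N).\tag{6}$$

In a chart $w$ of $\mathcal M_N$ this is a system $\sum_jA_j(w)\partial_{\theta_j}w=0$ with smooth coefficients. We claim that, for large $N$, the matrix $\sum_j\xi_jA_j(w(0))$ is injective for every real $\xi\ne0$.

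The tangent vectors to $\mathcal M_N$ at $\mu^N(K)$ are given by integration against the signed measures $\langle\nu,Y\rangle\,d\mathcal H^{n-2}$ on $\operatorname{bd}K$. Here $\nu$ is the unit normal and $Y$ is an affine vector field. These measures form a finite-dimensional space that does not depend on $N$. If the claim failed for infinitely many $N$, normalization and passage to a limit would give a nonzero measure $\beta$ in this space and a vector $\xi\ne0$ such that

$$\int(\xi_i-\xi_0z_i)f\,d\beta=0$$

for all $i$ and all polynomials $f$. Then $\beta$ would be supported on at most one point. This is impossible because $n-2\ge1$, and the claim follows.

Near $\theta=0$, the Lipschitz function $w$ is thus a weak solution of

$$\sum_{j,l}\partial_{\theta_l}\big(A_l(w)^TA_j(w)\,\partial_{\theta_j}w\big)=0,$$

a system with Lipschitz coefficients satisfying the Legendre–Hadamard condition. By Schauder theory [7, Chapter 5], weak solutions of such a system with $C^{j,\alpha}$ coefficients are $C^{j+1,\alpha}$. Induction on $j$ shows that $w$ is smooth. □

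For an affine function $\phi$, define the affine vector field $Y_\phi(z):=\frac d{d\varepsilon}T_{\varepsilon\phi}z\,\big|_{\varepsilon=0}$. If $z\in\operatorname{bd}K$, the curve $\varepsilon\mapsto(T_{\varepsilon\phi}z,\varepsilon\phi(T_{\varepsilon\phi}z))$ lies in $F$ for small $\varepsilon$ of both signs. Therefore

$$(Y_\phi(z),\phi(z))\in L_{(z,0)}.\tag{7}$$

Each normal $\nu$ of $K$ at $z$ extends to a normal $(\nu,\kappa)$ of $F$. By (7),

$$\langle\nu,Y_\phi(z)\rangle=-\kappa\,\phi(z)=\phi(z)\langle\nu,Y_1(z)\rangle.\tag{8}$$

**Lemma 9** *Let $x\in\operatorname{bd}F$. Every $a\in\Omega\cap L_x^\perp$ is a normal of $F$ at $x$. If such an $a$ exists, then $F\subset x+D+L_x$.*

**Proof:** If $a$ were not a normal at $x$, then $x\in S(a,t)$ for some $t>0$. Applying (7) with $\phi=1$ to this slice would give a vector of $L_x$ not orthogonal to $a$, a contradiction.

If $\Omega\cap L_x^\perp$ is nonempty, it is dense in $D^\circ\cap L_x^\perp$, and $D\cap L_x=\{0\}$. Hence $F-x\subset(D^\circ\cap L_x^\perp)^\circ=\operatorname{cl}(D+L_x)=D+L_x$. □

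**Lemma 10** *The compact slices of $F$ are semialgebraic. If $F$ is not a translated cone, then $\operatorname{bd}F$ is a countable union of smooth submanifolds of positive dimension.*

**Proof:** Choose $a\in\Omega$ with a unique minimizer $e$, and choose $\bar x\in\operatorname{int}F$. For small $t$ we have $S(a,t)+(\bar x-e)\subset\operatorname{int}F$. Use this slice as $K$, with the origin at its centroid and $\bar x-e$ as the direction of the $s$-axis. Then $\kappa>0$ in (8) whenever $\nu\neq0$.

Let $\Delta(z)$ be the determinant with columns $Y_{z_i}(z)-z_iY_1(z)$, $1\le i\le n-1$. By (8), the polynomial $\Delta$ vanishes on $\operatorname{bd}K$. The divergence theorem and (8), with $\nu$ the inner unit normal, give

$$\operatorname{vol}(K)\,\big(Y_{z_i}(0)\big)_j=\int_K\operatorname{div}(z_jY_{z_i})=\int_{\operatorname{bd}K}z_iz_j\,\kappa\,d\mathcal H^{n-2}.$$

This matrix is positive definite, so $\Delta(0)\ne0$. Hence $K$ is the closure of a union of connected components of $\{\Delta\ne0\}$. It is therefore semialgebraic, and $\operatorname{bd}K$ is a finite union of smooth manifolds [3, Chapter 2]. By affine equivalence, the same holds for every compact slice.

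A point minimizing every $a\in\Omega$ is a vertex $x$ with $F=x+D$. So, if $F$ is not a translated cone, every $x\in\operatorname{bd}F$ lies on a compact slice $K\times\{0\}$. Lemma 8, for constant $\theta=s$, gives a diffeomorphism $(z,s)\mapsto(T_sz,s)$. It carries $\operatorname{bd}K\times(-\varepsilon,\varepsilon)$ onto a neighbourhood of $x$ in $\operatorname{bd}F$. Countably many such neighbourhoods cover $\operatorname{bd}F$. □

**Proposition 11** *Suppose that $F$ is not a translated cone. Then there are a Siegel set $\Sigma(V,Q)$ with $r=\dim U\ge1$, a vector $y\in\operatorname{int}V^\circ$, and a set $\Omega_0\subset\Omega$ of positive measure such that:*

*(i) the compact slices of $F$ are affinely equivalent to*

$$B:=\{(x,u)\in\Sigma(V,Q):\langle y,x\rangle=1\};\tag{9}$$

*(ii) every $a\in\Omega_0$ has a minimizer $e$ on $F$ with $\dim L_e=r$.*

**Proof:** For each manifold $E$ given by Lemma 10, consider its $n$-dimensional normal bundle and the map $\pi(e,a):=a$ on it. A pair $(e,a)$ is a regular point of $\pi$ exactly when $\langle a,\cdot\rangle|_E$ has nondegenerate Hessian at $e$. Let $\mathcal N_E$ be the set of regular points such that $a\in\Omega$ and $a$ is a normal of $F$ at $e$. By Sard's theorem, the sets $\pi(\mathcal N_E)$ cover almost all of $\Omega$. Fix $E$ such that $\mathcal N_E$ has positive measure, and let $r:=\dim E$.

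We always have $T_eE\subset L_e$. Let $E_0$ be the Borel set of points of $E$ where equality holds. Over a point outside $E_0$, the fibre of $\mathcal N_E$ lies in a proper subspace of $(T_eE)^\perp$. By Fubini's theorem and the Lebesgue density theorem, the part $\mathcal N_0$ of $\mathcal N_E$ lying over those points of $E_0$ at which $E_0$ has density one has positive measure. Then $\Omega_0:=\pi(\mathcal N_0)$ has positive measure and satisfies (ii).

Fix $(e,a)\in\mathcal N_0$ and move $e$ to the origin. Put $U:=T_eE=L_e$ and $X:=U^\perp$, so that $a=(y,0)$. Near the origin, $E$ is a graph $\{(q(u),u)\}$ with

$$q(u)=Q(u)+O(\|u\|^3),$$

where $Q$ is quadratic and $\langle y,Q(\cdot)\rangle$ is positive definite. Let $V$ be the projection of $D$ onto $X$. Since $(y,0)\in\Omega$, the cone $V$ is closed and pointed, and $\operatorname{int}V^\circ=\{\eta:(\eta,0)\in\Omega\}$. It has nonempty interior because $F\subset V\times U$ by Lemma 9.

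We claim that the sets $F_\varepsilon:=\{(x,u):(\varepsilon^2x,\varepsilon u)\in F\}$ converge to $F_0:=\{(x,u):x-Q(u)\in V\}$ in the Painlevé–Kuratowski sense as $\varepsilon\downarrow0$. For $d\in D$, the points $(q(\varepsilon u),\varepsilon u)+\varepsilon^2d$ lie in $F$. Rescaling them shows that every point of $F_0$ is a limit of points of $F_\varepsilon$.

Conversely, let $(x_\varepsilon,v_\varepsilon)\in F_\varepsilon$ converge to $(x,u)$ along a sequence. By the density property, there are $u_\varepsilon\to u$ with $e_\varepsilon:=(q(\varepsilon u_\varepsilon),\varepsilon u_\varepsilon)\in E_0$. Let $J_\varepsilon=O(\varepsilon)$ be the Jacobian of $q$ at $\varepsilon u_\varepsilon$. For $\eta\in\operatorname{int}V^\circ$ and small $\varepsilon$, the vector $(\eta,-J_\varepsilon^T\eta)$ belongs to $\Omega\cap L_{e_\varepsilon}^\perp$. By Lemma 9 it is a normal at $e_\varepsilon$, so

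$$\big\langle\eta,\ \varepsilon^2x_\varepsilon-q(\varepsilon u_\varepsilon)-\varepsilon J_\varepsilon(v_\varepsilon-u_\varepsilon)\big\rangle\ge0.$$

Dividing by $\varepsilon^2$ and passing to the limit gives $\langle\eta,x-Q(u)\rangle\ge0$. This proves the claim.

The limit $F_0$ is convex and contains $(Q(u),\pm u)$. Thus $Q(u)\in V$, and $F_0=\Sigma(V,Q)$ is a Siegel set. The hyperplane $\langle y,x\rangle=1$ meets its interior and cuts it in the compact set $B$. Hence the corresponding slices of $F_\varepsilon$ converge to $B$ in the Hausdorff metric. They are affine copies of $S(a,\varepsilon^2)$. Since an affine equivalence class is closed in the space of convex bodies, (i) follows. □

## 5 Characterizing homogeneous sets via slices

We first determine which vector fields can play the role of $Y_1$ in (8) when the slice is the body $B$ of (9). Let $H$ be the hyperplane $\langle y,x\rangle=1$ and let $X_0:=\{x\in X:\langle y,x\rangle=0\}$. Let $\mathcal G$ be the group of affine bijections of $H$ whose linear part has the form

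$$(x,u)\longmapsto(\rho^2x+Ru,\ \rho u),\qquad\rho>0,\quad R:U\to X_0\text{ linear}.\tag{10}$$

Its Lie algebra $\mathfrak g$ consists of the affine vector fields on $H$ with linear part $(x,u)\mapsto(2\alpha x+Ru,\alpha u)$, $\alpha\in\mathbb R$.

**Lemma 12** *Let $k=\dim X\ge2$ and $r=\dim U\ge1$, and let $Z$ be an affine vector field on $H$. Suppose that for every affine function $\phi$ there is an affine vector field $Y_\phi$ on $H$ such that $\phi Z-Y_\phi$ is orthogonal to all normals of $B$ at every boundary point. Then there is a unique $\widetilde Z\in\mathfrak g$ such that the flow of $Z-\widetilde Z$ preserves $B$.*

**Proof:** Give $U$ the Euclidean norm $|u|^2:=\langle y,Q(u)\rangle$. Take $u\in U$, $v\in V$ and $\eta\in V^\circ\setminus\{0\}$ with $|u|=1$, $\langle y,v\rangle=1$ and $\langle\eta,v\rangle=0$. The curve

$$c(\tau):=\big(\tau^2Q(u)+(1-\tau^2)v,\ \tau u\big),\qquad|\tau|\le1,$$

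lies in the boundary of $B$, and $\eta$ defines a normal at each of its points by (1). On an affine field $Y=(Y^X,Y^U)$, this normal takes the value

$$h_Y(\tau):=\big\langle\eta,\ Y^X(c(\tau))-2\tau\,Q\big(u,Y^U(c(\tau))\big)\big\rangle,$$

a polynomial in $\tau$ of degree at most $3$.

We claim that $\deg h_Z\le1$. If $Q(u)\ne v$, choose $\phi$ such that $\phi\circ c$ has degree $2$; the claim follows from $(\phi\circ c)\,h_Z=h_{Y_\phi}$. If $Q(u)=v$, the positive semidefinite form $\langle\eta,Q(\cdot)\rangle$ vanishes at $u$, so $\langle\eta,Q(u,\cdot)\rangle=0$. Since $c$ is then affine, the claim holds again.

For fixed $v$ and $\eta$, the constant coefficient of $h_Z$ does not depend on $u$, and the coefficient of $\tau$ is linear in $u$. On the other hand, $h_Z(1)=\langle\eta,\zeta(u)\rangle$, where

$$\zeta(u):=Z^X(Q(u),u)-2Q\big(u,Z^U(Q(u),u)\big).$$

Thus $\langle\eta,\zeta(\cdot)\rangle$ agrees on the unit sphere with an affine function. Every nonzero $\eta\in\operatorname{bd}V^\circ$ admits a suitable $v$, and these $\eta$ span $X$ because $k\ge2$. So there are $x_0\in X$ and a linear map $R_0:U\to X$ such that $\zeta(u)=x_0+R_0u$ for $|u|=1$. Comparing even and odd parts in $u$ gives $h_Z(\tau)=\langle\eta,x_0+\tau R_0u\rangle$.

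Every nonzero normal (1) at a point $(x,u)\in B$ with $|u|<1$ arises from one of these curves. At the points with $|u|=1$ we have $x=Q(u)$, and the formula for $\zeta$ applies. Hence every normal (1) at a point $(x,u)\in B$ takes the value $\langle\eta,x_0+R_0u\rangle$ on $Z$. By (1), it takes the same value on

$$\widetilde Z(x,u):=\big(x_0+R_0u+2\alpha x+2Q(u,b),\ \alpha u+b\big),$$

for any $\alpha\in\mathbb R$ and $b\in U$. Choose $\alpha:=-\langle y,x_0\rangle/2$, and choose $b$ so that $\langle y,R_0u+2Q(u,b)\rangle=0$ for all $u$. Then $\widetilde Z$ is tangent to $H$ and belongs to $\mathfrak g$. The field $Z-\widetilde Z$ is orthogonal to all normals of $B$, so its flow preserves $B$.

For uniqueness, suppose that the flow of a field in $\mathfrak g$ preserves $B$. It preserves volume, so $\alpha=0$. Its trajectories are then polynomial, and those in $B$ are bounded, hence constant. So the field is zero. □

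**Lemma 13** *In the situation of Proposition 11, suppose that $k=n-r\ge2$. Then every $a\in\Omega_0$ is a power direction of $F$.*

**Proof:** Let $K_t$ be the orthogonal projection of $S(a,t)$ onto $a^\perp$. Consider the pairs $(t,T)$, where $t>0$ and $T:H\to a^\perp$ is an affine bijection with $TB=K_t$. By Lemma 8, they form a smooth bundle over $(0,\infty)$ with compact fibre $\operatorname{Aut}B$.

Lemma 8 provides a local section through each point of this bundle. Its velocity, pulled back to $H$ by $T$, satisfies the hypothesis of Lemma 12, by (8). Hence there is exactly one tangent vector $(1,\dot T)$ at that point for which the pullback of $\dot T$ belongs to $\mathfrak g$. As the unique solution of a linear system with smooth coefficients, it depends smoothly on the point. The fibres are compact, so this vector field has an integral curve $t\mapsto(t,T(t))$ defined on all of $(0,\infty)$. Therefore

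$$K_t=T(1)\,g_tB,\qquad g_t\in\mathcal G,\quad g_1=\mathrm{id}.$$

Let $\rho(t)$ be the parameter of $g_t$ in (10). Let $\Pi\subset a^\perp$ be the image of $X_0$ under the linear part of $T(1)$, so that $\dim\Pi=k-1\geq1$.

Fix $\xi\in\Pi\setminus\{0\}$ and put $\ell(J):=\max\{\lambda:\lambda\xi\in J-J\}$ for a compact convex set $J$. By (10), $\ell(K_t)=\rho(t)^2\ell(K_1)$. Since $F$ is convex, $\ell(K_t)$ is concave in $t$. Thus $\rho(t)=O(\sqrt t)$ as $t\to\infty$. By (10) again, the image of $K_t$ in $a^\perp/\Pi$ has diameter $O(\sqrt t)$.

Let $e$ be as in Proposition 11(ii), and put $D_1:=\{d\in D:\langle a,d\rangle=1\}$. Since $L_e\subset a^\perp$, Lemma 9 gives

$$tD_1\subset S(a,t)-e\subset tD_1+L_e.\tag{11}$$

The first inclusion and the diameter estimate imply $D_1-D_1\subset\Pi$. The second implies $\operatorname{span}(D_1-D_1)+L_e=a^\perp$. As $\dim\Pi+\dim L_e=n-1$, we conclude that $\operatorname{span}(D_1-D_1)=\Pi$ and $\Pi\cap L_e=\{0\}$.

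Now (11) yields $\ell(K_t)=t\,\ell(D_1)$, so $\rho(t)=\sqrt t$ for all $t>0$. Hence $\operatorname{vol}K_t=t^{k-1+r/2}\operatorname{vol}K_1$. Integration in $t$ completes the proof. □

The next lemma is of a classical kind (see [19] for related statements). We prove the version that we need.

**Lemma 14** *Let $n\ge3$. If all compact slices of $F$ are ellipsoids, then $F$ is a solid paraboloid, a translated ellipsoidal cone or a solid hyperboloid.*

**Proof:** Assume $0\in\operatorname{int}F$. For a hyperplane $H\ni0$ with compact slice, let $q_H$ be the quadratic polynomial on $H$ that vanishes on $H\cap\operatorname{bd}F$ and equals $-1$ at $0$. Any two of these polynomials agree on their common domain.

Fix two such hyperplanes $H_i=\ker l_i$, $i=1,2$, and a quadratic polynomial $q$ extending both $q_{H_i}$. Choose $\bar x\in\operatorname{bd}F\setminus(H_1\cup H_2)$ on a third such hyperplane. After adding a multiple of $l_1l_2$, we may assume $q(\bar x)=0$. Suppose that $H$ contains $\bar x$ but does not contain $H_1\cap H_2$. Then $q|_H-q_H$ is a multiple of $l_1l_2|_H$ vanishing at $\bar x$, so it is zero. Letting $H$ vary, we see that the zero set of $q$ in $\operatorname{bd}F$ has nonempty relative interior $W$.

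If a compact slice meets $W$, then $q$ vanishes on its whole boundary, by analyticity. The same holds for nearby slices, so that boundary lies in $W$. Two compact slices that share a point of $\operatorname{int}F$ also share a boundary point, because $n\ge3$. Any two compact slices are joined by a finite chain of slices related in this way. Indeed, $\operatorname{int}F$ is connected, and tilting a slice about an interior point sweeps out a neighbourhood of each of its other points.

It follows that $q$ vanishes on the boundary of every compact slice. These boundaries cover $\operatorname{bd}F$, except possibly for a vertex, so $q=0$ on $\operatorname{bd}F$. Since $q_{H_1}$ is irreducible, $q$ vanishes identically on no slice, and hence has no zero in $\operatorname{int}F$. Thus $\operatorname{int}F$ is a component of $\{q<0\}$. In suitable affine coordinates $q=\|z\|^2+g(s)$ with $\deg g\le2$. The unbounded convex components without lines are the three listed. □

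**Lemma 15** *Let $n\geq3$. A Siegel set whose compact slices are all affinely equivalent is homogeneous.*

**Proof:** Let $F=\Sigma(V,Q)$, $y\in\operatorname{int}V^\circ$ and $\xi\in X$. Apply (7) to the hyperplane $H=\{\langle y,x\rangle=1\}$, with $s=\langle y,x\rangle-1$ and $\phi=\langle\xi,x\rangle$. We obtain an affine map $W:H\to\mathbb R^n$ that satisfies $\langle y,W^X\rangle=\langle\xi,x\rangle$ and is orthogonal to all normals of $F$ along $H\cap\operatorname{bd}F$.

Average $W$ with its conjugate by $\delta_{-1}$, and write constants as multiples of $\langle y,x\rangle$. We may then assume that $W(x,u)=(A_1x,A_2u)$, with $A_1,A_2$ linear and $A_1^Ty=\xi$. This field commutes with the dilations, so it is orthogonal to the normals of $F$ at every boundary point. Its flow therefore lies in $\operatorname{Aut}F$.

Consequently the tangent space at $(y,0)$ to the orbit of $(y,0)$ in $\Omega$ contains $X\times\{0\}$. The shears contribute $\{0\}\times U$, so this orbit is open. The shears also show that every orbit contains a point of the form $(y,0)$. Since $\Omega$ is connected, there is only one orbit, and Lemma 1 applies. □

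**Theorem 16** *Let $F\subset\mathbb R^n$, $n\ge3$, be an unbounded closed convex set with nonempty interior and without lines. All compact slices of $F$ are affinely equivalent if and only if $F$ is homogeneous or is a solid hyperboloid.*

**Proof:** The compact slices of a solid hyperboloid are ellipsoids, and Lemma 1 covers the homogeneous sets.

Conversely, assume that the compact slices are equivalent. By Lemma 15, it is enough to show that $F$ is a Siegel set or a solid hyperboloid. A translated cone is a Siegel set. Otherwise, Proposition 11 applies. If $k=n-r=1$, then $B$ is an ellipsoid, and Lemma 14 gives the conclusion. If $k\ge2$, then $F$ is a Siegel set by Lemma 13 and Theorem 6. □

**Theorem 17** *Let $F\subset\mathbb R^n$, $n\ge2$, be an unbounded closed convex set with nonempty interior and without lines. All compact truncations of $F$ are affinely equivalent if and only if $F$ is homogeneous.*

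**Proof:** One implication is contained in Lemma 1. For the other, suppose that every $C(a,1)$ is an affine copy of a fixed body $C_0$. The base $S(a,1)$ corresponds to a face of $C_0$ of dimension $n-1$, and there are at most countably many such faces. The Archimedean ratio of $C(a,1)$ is therefore a continuous function on the connected set $\Omega$ with countably many values. So it is constant, and $F$ is a Siegel set by Theorem 6.

If $n=2$, then $F$ is an angle or a solid parabola, and both are homogeneous. If $n\ge3$, apply the same argument to the Banach–Mazur distance between $S(a,1)$ and a fixed compact slice. It shows that all compact slices are affinely equivalent, and Lemma 15 applies. □

Together with known results, Theorem 16 gives the classification for all closed convex sets with nonempty interior.

**Corollary 18** *Let $F\subset\mathbb R^n$, $n\ge3$, be a closed convex set with nonempty interior and at least one compact slice. All its compact slices are affinely equivalent if and only if $F$ is one of the following:*

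*(i) an ellipsoid;*

*(ii) the sum of a compact convex set and a line;*

*(iii) a solid hyperboloid;*

*(iv) a homogeneous set without lines.*

**Proof:** Suppose that $F$ is compact. By [15, Theorem 1], if all slices through an interior point are affinely equivalent, then $F$ is an ellipsoid or is symmetric about that point. Applying this at two different points gives (i).

If $F$ contains a line and has a compact slice, then (ii) holds by [8, Proposition 18]. In that case projection along the line identifies any two compact slices. The remaining case is Theorem 16. □

**Corollary 19** *Let $F$ be an unbounded Motzkin decomposable set with nonempty interior and without lines. For $n\geq2$, its Archimedean ratio is constant if and only if $F$ is a translated cone. For $n\ge3$, its compact slices are all affinely equivalent if and only if $F$ is a translated homogeneous cone.*

**Proof:** The extreme points of a Motzkin decomposable set lie in its compact summand. The extreme points of a solid hyperboloid, or of a Siegel set with $r\ge1$, form an unbounded set. Now apply Theorems 6, 16 and 17. □

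**Example 20** In $\mathbb R^3$, the homogeneous pointed cones are the octant and the circular cone, up to linear maps [20]. The other Siegel sets are the solid paraboloid, the set $\{x_1\ge u^2,\ x_2\ge0\}$, and the nonhomogeneous set of Example 3. Together with the solid hyperboloid, Theorem 16 therefore leaves five affine types. Their compact slices are triangles, ellipses or parabolic segments.

**Example 21** Let $F=K\times[0,\infty)$, where $K\subset\mathbb R^{n-1}$ is any convex body. The hyperplanes that induce a Motzkin decomposition of type T in the sense of [8] are those that cut off a compact truncation containing $K\times\{0\}$. They all cut $F$ in affine copies of $K$. By Corollary 19, for $n\geq3$ the compact slices of $F$ are nevertheless not all equivalent. So the hypothesis of Theorem 16 cannot be restricted to the slices that arise in such decompositions.
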